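# A Short Proof of a (3/2, +4)-Approximation for Bounded-Degree Subset TSP

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bounded-Degree Subset Traveling Salesman problem (BDSTSP), the input is an undirected graph with nonnegative edge costs, a set of terminals, and an even bound $b_v$ for each node $v$. The task is to find a cheapest closed walk through all terminals that has degree at most $b_v$ at each $v$. The main theorem of Friggstad and Mousavi (ISAAC 2022) is a $(13/8,+6)$-approximation, which Lee, Kwak and An improved to $(14/9,+6)$. Both proofs modify the Lau–Singh algorithm for bounded-degree Steiner trees and depend on its analysis.

We give a simpler proof, which also yields a stronger guarantee. Whenever the natural LP relaxation is feasible, we find in polynomial time a tour of cost at most $3/2$ times the LP value and degree at most $b_v+4$ at each node. No Steiner tree rounding theorem is used. Instead, we round a fractional spanning tree whose edges are paths of the input graph. As soon as the paths through a node have total weight 2, we cut them at that node.

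## 1 Introduction

Suppose a vehicle must serve some locations in a road network, and each junction tolerates only a limited number of passages. Without these limits, one can pass to shortest-path distances and obtain a $3/2$-approximation by the algorithm of Christofides and Serdyukov [2, 16]. With the limits this reduction fails, since many shortest paths may share a junction.

Friggstad and Mousavi [6] formalized this as the **Bounded-Degree Subset Traveling Salesman problem** (BDSTSP). An instance consists of an undirected graph $G=(V,E)$, rational costs $c_e\ge 0$, terminals $X\subseteq V$ with $|X|\ge2$, and even integers $b_v\ge0$. Nodes outside $X$ are *Steiner nodes*. A *tour* is a closed walk $Q$ that visits every terminal. We seek a cheapest tour with $d_Q(v)\le b_v$ for all $v$, where costs and degrees count edges with multiplicity.

Feasibility alone generalizes the Hamiltonian cycle problem, so one studies *$(\alpha,+d)$-approximations*. Such an algorithm runs in polynomial time. It either correctly reports that the instance is infeasible, or returns a tour with degrees at most $b_v+d$ and cost at most $\alpha$ times the value of an LP relaxation.

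Friggstad and Mousavi proved a $(13/8,+6)$-approximation as their main result, along with $(5/3,+4)$- and $(3/2,+8)$-approximations. Their proof of the main result has three parts:

1. It strengthens the natural LP by a new family of valid inequalities.
2. It inserts splitting-off steps into the Steiner tree algorithm of Lau and Singh [11], whose extreme-point analysis it inherits.
3. It prunes the resulting subgraph, and bounds the cost of parity correction by mixing the unpruned subgraph with the LP solution.

Lee, Kwak and An [12] use the same subroutine and refine the third part to obtain $(14/9,+6)$. For $X=V$ they obtain cost at most $3/2$ times the integral optimum with violation $+2$.

### 1.1 Results and Techniques

Say that $S\subseteq V$ *separates* a set of nodes if it contains some but not all of them. We use only the natural relaxation, whose value we denote by $\mathrm{lp}$:

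$$
\begin{aligned}
\text{minimize}\quad & c(x) && \text{(Tour-LP)}\\
\text{subject to}\quad & x(\delta(S))\ge2 && \text{for all } S \text{ separating } X,\\
& x(\delta(v))\le b_v && \text{for all } v\in V,\\
& x\ge0.
\end{aligned}
$$

If it is infeasible, so is the instance.

**Theorem 1.** *Given a BDSTSP instance for which (Tour-LP) is feasible, one can find in polynomial time a tour $Q$ with $c(Q)\le\frac32\,\mathrm{lp}$ and $d_Q(v)\le b_v+4$ for all $v\in V$. Moreover, $d_Q(v)\le b_v+2$ unless $v$ is a Steiner node with $b_v=2$.*

The relaxations in [6] contain all constraints of (Tour-LP), so their values are at least $\mathrm{lp}$. The main theorem of that paper follows.

**Corollary 2** (Theorem 4 of [6]). *BDSTSP admits a $(13/8,+6)$-approximation.*

The $(5/3,+4)$, $(3/2,+8)$ and $(14/9,+6)$ guarantees follow in the same way.

The overall plan comes from [6]. We build a connected subgraph whose odd-degree nodes are all well connected in the LP solution $x$. Then $x/2$ pays for parity correction, as in Wolsey's analysis [18]. The simplification lies in how this subgraph is built.

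We split off all poorly connected nodes once, at the start. This leaves a spanning tree problem whose edges are paths of $G$, which we round by iterative relaxation. We keep the total weight of the paths through each removed node at most 2. These extra constraints would spoil the usual counting argument, since one path can occur in many of them. So when one becomes tight, we cut the paths at that node and replace the constraint by an ordinary degree constraint.

Cutting creates two units of edge weight at no cost. One unit connects the restored node to the spanning tree. The other connects it to a second tree, which we later use to make its degree even.

All three parts of the earlier proof are thereby avoided. Apart from standard LP algorithms, we use four classical theorems, none of which concerns degree bounds.

**Sources of the ideas.** Passing from a Steiner LP to a spanning LP by splitting off goes back to Goemans and Bertsimas [7]. Lemma 8 is a fractional version of Lemma 1 of [12]. Iterative relaxation for spanning trees is due to Singh and Lau [17], and the count in Lemma 11 follows Király, Lau and Singh [10] (see also [1]). Correcting the parities of one tree inside a second is Jaeger's argument [9]. Cutting paths at a common node is a fractional analogue of the pinching operation in tree packing (see [5]). To our knowledge, its use for removing tight constraints during rounding is new.

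## 2 Preliminaries

Graphs may have parallel edges. We write $\delta_H(S)$ for the set of edges of $H$ with exactly one end in $S$, $d_H(v)$ for the degree of $v$, and $\mathrm{odd}(H)$ for the set of odd-degree nodes. The subscript is omitted for $G$. The characteristic vector of $A$ is $\chi(A)$, and we put $y(A)=\sum_{e\in A}y_e$ and $c(y)=\sum_e c_ey_e$. A *$Y$-join* is an edge set $J$ with $\mathrm{odd}(J)=Y$.

**Theorem 3** (Splitting off; Lovász [13], Mader [14]). *Let $s$ be a node of a loopless graph with all degrees even. The edges at $s$ can be paired so that the following operation preserves the minimum cut value between any two other nodes: replace each pair $su,sv$ by an edge $uv$ (by nothing if $u=v$), and delete $s$.*

**Theorem 4** (Edmonds [3]). *Consider nonnegative arc weights in a digraph with root $r$. If every nonempty node set avoiding $r$ is entered by weight at least 1, then the weight vector dominates a convex combination of spanning arborescences directed away from $r$.*

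**Theorem 5** (Matroid union; see [15, Chapter 42]). *Two matroids on a ground set $N$, with rank functions $\rho_1,\rho_2$, have disjoint bases if and only if $|A|\ge\sum_{i=1}^2\big(\rho_i(N)-\rho_i(N\setminus A)\big)$ for all $A\subseteq N$. Such bases can be found in polynomial time.*

**Theorem 6** (Edmonds and Johnson [4]). *Let $|Y|$ be even. If $z\ge0$ and $z(\delta(S))\ge1$ whenever $|S\cap Y|$ is odd, then $z$ dominates a convex combination of $Y$-joins.*

The degree-bounded form of Theorem 6 is also known (see [15, Theorem 36.8] and [6, Theorem 8]). Appendix A derives it by a short exchange argument.

**Lemma 7.** *Let $Y$ and $z$ be as in Theorem 6. Suppose $z(\delta(v))\le a_v$ for all $v$, where $a_v$ is an integer that is odd exactly when $v\in Y$. Then one can find in polynomial time a $Y$-join $J$ with $c(J)\le c(z)$ and $d_J(v)\le a_v$ for all $v$.*

Each LP below can be separated by computing minimum cuts, minimum odd cuts, or the minimum of a submodular function. Hence optimal extreme points can be computed in polynomial time [8].

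## 3 Warm Up: No Steiner Nodes

We begin by showing how to roughly halve the degrees of a fractional tour.

**Lemma 8.** *Let $w\ge0$ be edge weights in a graph $H$ such that every nontrivial cut has weight at least 2. Then some convex combination $y\le w$ of spanning trees of $H$ satisfies $y(\delta_H(v))\le\frac12 w(\delta_H(v))+1$ for every node $v$.*

**Proof.** Replace each edge $e$ by two opposite arcs of weight $w_e/2$, and apply Theorem 4 with any root. In the resulting combination of arborescences, the weight entering $v$ is at most 1 and the weight leaving $v$ is at most $\frac12w(\delta_H(v))$. Now ignore the directions. ∎

If $X=V$, we can apply this lemma to the LP solution and round by [17] to a tree with degrees at most $b_v/2+2$. Lemma 7 then completes the tour. The next section carries out this plan in the presence of Steiner nodes, and proves the rounding step directly.

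## 4 Bounded-Degree Subset TSP

Let $x$ be an optimal solution of (Tour-LP). A node with $b_v=0$ must be a Steiner node on whose edges $x$ vanishes. We delete such nodes, so from now on $b_v\ge2$ for all $v$.

Fix a terminal $r$. Let $R$ consist of $r$ and all nodes $v$ for which the minimum $r$–$v$ cut under $x$ has value at least 2. Then $X\subseteq R$, and the definition gives two properties.

* **(R1)** If $S$ separates $R$, then $x(\delta(S))\ge2$.
* **(R2)** Each $v\notin R$ lies in a set $S\subseteq V\setminus R$ with $x(\delta(S))<2$.

A *path system* is a graph $H$ on a node set $U$ with $R\subseteq U\subseteq V$. Each of its edges is a simple path of $G$ that joins two distinct nodes of $U$ and has no inner node in $U$. The paths may overlap or repeat, and each edge costs as much as its path.

For $v\notin U$, let $I_H(v)$ be the set of edges of $H$ that pass through $v$. Given weights $y$ on $E(H)$, we call $y(I_H(v))$ the *load* of $v$.

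**Lemma 9.** *In polynomial time one can construct a path system $H$ on $U=R$ for which some convex combination $y$ of spanning trees has $c(y)\le c(x)$, has $y(\delta_H(v))\le b_v/2+1$ for all $v\in R$, and has all loads less than 1.*

**Proof.** We first find a path system $H$ on $R$ and weights $w\ge0$ such that

$$
\sum_{P\ni e}w_P\le x_e\quad(e\in E),\qquad w(\delta_H(S))\ge2\quad(\emptyset\ne S\subsetneq R). \tag{1}
$$

To see that they exist, choose an integer $M>0$ such that every $Mx_e$ is an even integer, and take $Mx_e$ copies of each edge $e$. Remove the nodes outside $R$ one at a time by Theorem 3. By (R1), every nontrivial cut of the remaining graph has at least $2M$ edges. These edges represent walks of $G$ with no inner node in $R$, which together use each $e$ at most $Mx_e$ times. Shortcut each walk to a simple path and give it weight $1/M$.

To compute a solution of (1), solve the LP that has one $s$–$t$ flow in $G-(R\setminus\{s,t\})$ for each pair $\{s,t\}\subseteq R$. The flows share the capacities $x$, and their values must total at least 2 across every nontrivial cut of $R$. We have just shown that this LP is feasible. Flow decomposition then gives polynomially many paths.

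By (1), we have $c(w)\le c(x)$ and $w(\delta_H(v))\le b_v$ for $v\in R$. For $v\notin R$, take $S$ as in (R2). Every path through $v$ crosses $\delta(S)$ at least twice, so $2w(I_H(v))\le x(\delta(S))<2$. Lemma 8 now gives $y$. ∎

**The rounding LP.** Let $H$ be any path system, and let $A\subseteq E(H)$. Give each component of $H-A$ a *charge* of 1 if it meets $R$, and of 2 otherwise. Define $g_H(A)$ to be the total charge minus 1.

Let $H/R$ be obtained from $H$ by identifying the nodes of $R$. If $\rho_1$ and $\rho_2$ are the rank functions of the graphic matroids of $H$ and $H/R$, then

$$
g_H(A)=\big(|U|-1-\rho_1(E(H)\setminus A)\big)+\big(|U\setminus R|-\rho_2(E(H)\setminus A)\big). \tag{2}
$$

Indeed, the first term is the number of components of $H-A$ minus 1, and the second is the number of components that miss $R$. Thus $g_H$ is nonnegative, integer-valued and supermodular.

Put $\beta_v=b_v/2+1$ for $v\in R$, and $\beta_v=4$ for $v\notin R$. We impose degree constraints only on the set

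$$W=\{v\in U: d_H(v)\ge\beta_v+2\}.$$

The linear program $\mathrm{LP}(H)$ is

$$
\begin{aligned}
\text{minimize}\quad & c(y)\\
\text{subject to}\quad & y(A)\ge g_H(A) && \text{for all } A\subseteq E(H), && (3)\\
& y(\delta_H(v))\le\beta_v && \text{for all } v\in W, && (4)\\
& y(I_H(v))\le2 && \text{for all } v\in V\setminus U, && (5)\\
& 0\le y\le1.
\end{aligned}
$$

When $U=R$, all charges are 1, so every spanning tree satisfies (3). Hence for the path system of Lemma 9, $\mathrm{LP}(H)$ is feasible and has value at most $c(x)$.

> **Algorithm 1. Rounding a path system.**
>
> Start with the path system $H$ of Lemma 9, and repeat:
>
> (a) Compute an optimal extreme point $y$ of $\mathrm{LP}(H)$.
>
> (b) If $y_P=0$ for some edge $P$, delete $P$.
>
> (c) Otherwise, if some $v\notin U$ has load 2, *promote* $v$: add it to $U$, and cut each path of $I_H(v)$ at $v$ into two edges.
>
> (d) If neither (b) nor (c) applies, return $H$.

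There are at most $|V|$ promotions. The total number of edges of $G$ on the paths, counted with multiplicity, is unchanged by (c) and decreases in (b). So both the size of $H$ and the number of iterations are polynomial.

**Analysis.** We show that the LP value never increases, and that the final solution is integral.

**Lemma 10.** *After step (b) or (c), the new LP has a feasible solution of cost $c(y)$.*

**Proof.** In step (b), keep the remaining weights. Constraint (3) for $A$ in $H-P$ is the old constraint for $A\cup\{P\}$. Loads are unchanged, and $W$ can only shrink.

In step (c), let $H'$ be the new system. Define $y'$ from $y$ by giving both halves of each cut path $P$ the weight $y_P$. The cost is unchanged, as are the degrees, weighted degrees and loads of all nodes other than $v$. Also $y'(\delta_{H'}(v))=4=\beta_v$. It remains to check (3).

Given $A'\subseteq E(H')$, let $A$ consist of the edges of $H$ that lie in $A'$ or have a half in $A'$. Then $y'(A')\ge y(A)\ge g_H(A)$. Every component of $H-A$ is contained in a component of $H'-A'$, and enlarging or merging components does not increase the total charge. There are two cases.

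* If $v$ is not isolated in $H'-A'$, then every component of $H'-A'$ contains a component of $H-A$. So $g_{H'}(A')\le g_H(A)\le y'(A')$.
* If $v$ is isolated, it contributes an additional charge of 2, so $g_{H'}(A')\le g_H(A)+2$. In this case both halves of every path through $v$ lie in $A'$. Hence $y'(A')=y(A)+2\ge g_{H'}(A')$. ∎

**Lemma 11.** *When Algorithm 1 returns $H$, we have $y_P=1$ for every edge $P$ of $H$.*

**Proof.** At this point $y>0$ and no constraint (5) is tight. Suppose that $F=\{P:y_P<1\}$ is nonempty.

Call $A$ *tight* if $y(A)=g_H(A)$. The empty set is tight, and by supermodularity the tight sets are closed under union and intersection. Take a maximal chain $\emptyset=A_0\subsetneq\dots\subsetneq A_m$ of tight sets. Every tight set $A$ is a union of blocks $A_i\setminus A_{i-1}$, since otherwise $A\cup A_m$ or some $A_{i-1}\cup(A\cap A_i)$ would extend the chain.

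Let $B_1,\dots,B_k$ be the nonempty intersections of these blocks with $F$. Blocks have integral weight and edges outside $F$ have weight 1, so each $y(B_i)$ is a positive integer. Therefore

$$k\le y(F), \tag{6}$$

with equality only if the sets $B_i$ partition $F$.

Each $v\in W$ satisfies $\sum_{P\in\delta_H(v)}(1-y_P)\ge d_H(v)-\beta_v\ge2$. Summing over $W$ counts each edge at most twice, so

$$|W|\le\sum_{P\in F}(1-y_P)=|F|-y(F), \tag{7}$$

with equality only if every edge of $F$ has both ends in $W$.

Since $y$ is an extreme point, the $k+|W|$ vectors $\chi(B_i)$ and $\chi(\delta_H(v)\cap F)$, $v\in W$, span $\mathbb R^F$. By (6) and (7), there are at most $|F|$ of them. So they are linearly independent, and equality holds in both (6) and (7). But then

$$\sum_{v\in W}\chi(\delta_H(v)\cap F)=2\chi(F)=2\sum_{i=1}^k\chi(B_i),$$

which contradicts their independence. ∎

We can now extract the connected subgraph.

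**Lemma 12.** *In polynomial time one can find a connected multiset $K$ of edges of $G$ that spans $R$ and satisfies:*

1. $c(K)\le c(x)$;
2. $d_K(v)\le b_v/2+2$ *for all* $v\in R$;
3. $d_K(v)\in\{0,2,4\}$ *for all* $v\notin R$.

**Proof.** Let $H$ be the output of Algorithm 1. By Lemmas 10 and 11, the all-ones vector is feasible for $\mathrm{LP}(H)$ and costs at most $c(x)$. Constraint (4) then forces $W=\emptyset$, so $d_H(v)\le\beta_v+1$ for all $v\in U$. Every node outside $U$ has load less than 2, so it lies on at most one path.

Constraint (3) for $A=\emptyset$ shows that $H$ is connected. By (2), the constraints (3) are therefore exactly the condition of Theorem 5. We obtain a spanning tree $T_1$ of $H$ and a spanning tree $T_2$ of $H/R$ that share no edge.

For each node of $\mathrm{odd}(T_1)\setminus R$, take its path in $T_2$ to the identified node $R$. Let $D\subseteq T_2$ be the symmetric difference of these paths. Then $T_1\cup D$ is a connected spanning subgraph of $H$ in which every node of $U\setminus R$ has even degree.

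Let $K$ be the multiset union of the paths of $G$ that form the edges of $T_1\cup D$. Then $c(K)\le c(x)$, and the nodes of $U$ have the same degrees in $K$ as in $T_1\cup D$. These degrees are at most $b_v/2+2$ on $R$. On $U\setminus R$ they are even and at most 5. Every node outside $U$ has degree 0 or 2. ∎

**Proof of Theorem 1.** Take $K$ from Lemma 12 and let $Y=\mathrm{odd}(K)$, so $Y\subseteq R$. If $|S\cap Y|$ is odd, then $S$ separates $R$, and (R1) gives $\frac12x(\delta(S))\ge1$. Choose $a_v\in\{b_v/2,\ b_v/2+1\}$ with the parity of $d_K(v)$. Lemma 7, applied to $z=x/2$, gives a $Y$-join $J$ with $c(J)\le\frac12c(x)$ and $d_J(v)\le b_v/2+1$ for all $v$.

All degrees in the multiset union $K+J$ are even. Let $Q$ be an Euler tour of its component containing $K$. Then $Q$ visits every terminal, and $c(Q)\le\frac32\,\mathrm{lp}$.

For $v\in R$ we have

$$d_Q(v)\le(b_v/2+2)+(b_v/2+1)=b_v+3.$$

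For $v\notin R$, which is a Steiner node, we have $d_Q(v)\le b_v/2+5$. This bound equals $b_v+4$ if $b_v=2$, and is at most $b_v+3$ if $b_v\ge4$. Finally, $d_Q(v)$ and $b_v$ are both even, so each bound of $b_v+3$ improves to $b_v+2$. ∎

## 5 Conclusion

One rounding algorithm gives a $(3/2,+4)$-approximation for BDSTSP, and with it all three trade-offs of [6]. Friggstad and Mousavi asked whether a constant cost ratio is possible with violation $+2$, which would be the best possible violation unless P = NP. Theorem 1 achieves this when no Steiner node has bound 2. It does not settle the general case, because such a node may have degree 4 in $K$ and also lie on the join.

## A Proof of Lemma 7

Let $\Pi$ be the polyhedron of all vectors that satisfy the hypotheses on $z$. Compute an extreme point $z^*$ of $\Pi$ that minimizes the cost and, subject to that, the sum of the coordinates. It suffices to show that $z^*$ is the characteristic vector of a $Y$-join.

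By Theorem 6 and the rationality of $z^*$, there are $Y$-joins $J_1,\dots,J_N$ with $\sum_i\chi(J_i)\le Nz^*$. For this $N$, choose them to minimize $\Phi=\sum_i\sum_v d_{J_i}(v)^2$. We claim that every $J_i$ obeys the bounds $a_v$.

Suppose not, say $d_{J_1}(s)>a_s$. The average degree at $s$ is at most $a_s$, so some join, say $J_2$, has $d_{J_2}(s)<a_s$. Put $\Delta(v)=|d_{J_1}(v)-d_{J_2}(v)|$. By parity, every $\Delta(v)$ is even and $\Delta(s)\ge4$.

At each node, pair as many edges of $J_1\setminus J_2$ with edges of $J_2\setminus J_1$ as possible. These pairs link the edges of $J_1\triangle J_2$ into alternating trails. Exactly $\Delta(v)$ trail ends lie at $v$, and their edges all belong to the join with the larger degree at $v$.

Regard each trail that has ends as a single edge between them. The resulting graph has even degrees and $s$ is not isolated, so it contains a simple cycle $C$ through $s$ (possibly a loop or two parallel edges). Move every edge on the trails of $C$ from its join to the other one.

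This preserves $\chi(J_1)+\chi(J_2)$. At each node of $C$, the larger of the two degrees falls by 2 and the smaller rises by 2. All other degrees stay the same, so both sets remain $Y$-joins. A node $v$ of $C$ changes $\Phi$ by $8-4\Delta(v)$. This is at most 0 because $\Delta(v)\ge2$, and it is negative at $s$. That contradicts the choice of the joins and proves the claim.

Hence every $\chi(J_i)$ lies in $\Pi$. Their average lies in $\Pi$ and is at most $z^*$, so it equals $z^*$ by the choice of $z^*$. Since $z^*$ is extreme, $z^*=\chi(J_1)$. ∎
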